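# A MEAN-SPLITTING CRITERION FOR THE UNDAMPED TWO-STEP MODULUS-BASED METHOD WITH GRADED PARAMETERS ON P-MATRIX COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-step modulus-based matrix splitting (TMMS) method for the horizontal linear complementarity problem with matrices $A,B$, without assuming diagonal dominance or definiteness. The matrix $B$ is left unsplit, and the diagonal parameter matrix $\Omega$ is graded, that is, its entries are large and widely separated. Let $\bar M$ be the mean of the two splitting matrices of $A$. If $(A,B)$ and $(\bar M,B)$ have the column W-property, then the method converges R-linearly from every initial vector, with no damping. The first condition is equivalent to unique solvability for all right-hand sides. The second is necessary for large $\Omega$, provided that $(\bar M,B)$ has no singular column representative. In particular, the classical modulus method solves every P-matrix linear complementarity problem for a suitable $\Omega$, and the two-step AOR method does so if and only if its acceleration parameter lies in $[0,2]$. The convergence theorem extends to Lipschitz uniform P-functions. The grading is explicit but very steep, and for the modulus method linear convergence can require an exponential spread of $\Omega$.

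**Keywords** Horizontal linear complementarity problem, TMMS method, P-matrix, column W-property, global convergence.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem $\mathrm{HLCP}(q,A,B)$ asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1.1}$$

The case $B=I$ is the linear complementarity problem (LCP) [4]. Problems of the form (1.1) arise in piecewise linear networks [7] and in lubrication [12].

The modulus method for the LCP goes back to van Bokhoven [3], see also [15]. Bai [1] combined it with matrix splittings, and Zhang [19] introduced the two-step version. The extensions to (1.1) are due to Mezzadri and Galligani [13] and to Zheng and Vong [20], who asked how their convergence theorems could be improved. Li and Wu [10] responded by admitting more splittings and more relaxation parameters for pairs of $H_+$-matrices.

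Behind this question lies a more basic one: can the method reach every uniquely solvable problem, and with which splittings? The global convergence theorems known to us rest on a nonnegative majorant or a norm estimate, and are made explicit for $H_+$-matrices or positive definite matrices; see [9] for a recent review. Results stated for P-matrices, such as those in [8, 16], carry a majorant condition as a further hypothesis. Proposition 2.1 below shows that the usual tests fail on some P-matrices for all splittings and all parameters.

In this paper we answer the question for the TMMS method with $B$ unsplit, which includes the LCP methods of [1, 3, 19]. We add no shift, damping or line search. Only $\Omega$ is chosen.

- For graded $\Omega$, the method converges globally if $(A,B)$ and $(\bar M,B)$ have the column W-property, where $\bar M$ is the mean of the two splitting matrices (Theorem 2.2). Neither splitting has to converge on its own. Theorem 2.3 is a nonlinear version.
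- For arbitrary splittings of $A$ and $B$ and arbitrary $\Omega$, we determine exactly when the method can stall at a point that is not a solution (Theorem 2.4). It follows that the conditions above are necessary for large $\Omega$, apart from a degenerate case (Theorem 2.5).
- The two-step AOR method of [19] can be made convergent for every P-matrix exactly when its acceleration parameter satisfies $0\le\beta\le2$ (Theorem 2.6).

The idea of grading a diagonal matrix is that of Fisher and Fuller [6], who used it to stabilize linear iterations. Nozari and Cortés [14] use separated time scales for layered piecewise linear networks. The difficulty particular to the modulus method is that, for large $\Omega$, it is close to the reflection $x\mapsto|x|$. Some error components therefore change sign at every half-step and are not slow variables. We show that their amplitudes follow a second constrained system, on a box, whose matrix is a multiple of $B^{-1}\bar M$.

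We now fix the notation and recall three known facts.

Write $A=D_A-L_A-U_A=D_A-C_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and strictly upper triangular. Absolute values and inequalities are taken entrywise, and $x_\pm=(|x|\pm x)/2$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\rho(\cdot)$ is the spectral radius. A P-matrix is a matrix whose principal minors are all positive. For $H_+$-matrices and $H$-splittings we follow [10].

A *column representative* of $(A,B)$ is a matrix whose $j$th column is, for each $j$, the $j$th column of $A$ or of $B$. The pair has the *column W-property* if the determinants of its column representatives are all positive or all negative.

For $Y\subseteq\mathbb R^n$, a map $f:Y\to\mathbb R^n$ is a *uniform P-function with modulus* $c>0$ if

$$\max_i\,(u_i-v_i)(f_i(u)-f_i(v))\ge c\|u-v\|^2\qquad(u,v\in Y).$$

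For $0<c\le1$, we write $f\in\mathcal P(c)$ if, in addition, $\|f(u)-f(v)\|\le\|u-v\|$ on $Y$.

**Lemma 1.1.** [17] *The following are equivalent: $(A,B)$ has the column W-property; $B$ is nonsingular and $B^{-1}A$ is a P-matrix; the $\mathrm{HLCP}(q,A,B)$ has exactly one solution for every $q$.*

**Lemma 1.2.** [4, 11] *A matrix $H$ is a P-matrix if and only if*

$$c(H):=\min_{\|v\|=1}\max_i\,v_i(Hv)_i>0.$$

**Lemma 1.3.** [5] *If $\varphi$ is a continuous uniform P-function on $\mathbb R^n_+$, then exactly one $z$ satisfies $z\ge0$, $\varphi(z)\ge0$ and $z^T\varphi(z)=0$.*

## 2. The TMMS method

We begin by recalling the method. Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ be positive diagonal and let $\gamma>0$. The substitution

$$z=\gamma^{-1}(|x|+x),\qquad r=\gamma^{-1}\Omega(|x|-x)$$

gives a bijection between the solutions of (1.1) and the zeros of

$$F(x)=2Ax_+-2B\Omega x_-+\gamma q. \tag{2.1}$$

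**The TMMS method** [20]. For $i=1,2$, choose splittings $A=M_{A_i}-N_{A_i}$ and $B=M_{B_i}-N_{B_i}$ such that $P_i=M_{A_i}+M_{B_i}\Omega$ is nonsingular, and put $Q_i=N_{A_i}+N_{B_i}\Omega$. From $x^{(0)}\in\mathbb R^n$, compute

$$\begin{cases}P_1x^{(k+\frac12)}=Q_1x^{(k)}+(B\Omega-A)|x^{(k)}|-\gamma q,\\[2pt] P_2x^{(k+1)}=Q_2x^{(k+\frac12)}+(B\Omega-A)|x^{(k+\frac12)}|-\gamma q.\end{cases} \tag{2.2}$$

The $i$th half-step is the map $x\mapsto x-P_i^{-1}F(x)$. We call the method *globally convergent* if, for every $q$, the map $F$ has a unique zero $x^*$ and $x^{(k)}\to x^*$ for every $x^{(0)}$.

We say that $B$ is *unsplit* if $M_{B_1}=M_{B_2}=B$, and we put

$$\bar M=\tfrac12(M_{A_1}+M_{A_2}).$$

With $B$ unsplit, $M_{A_1}=M_{A_2}$ gives the one-step method, and $M_{A_1}=M_{A_2}=A$ gives the *modulus method*. The choice

$$M_{A_1}=\frac1\alpha(D_A-\beta L_A),\qquad M_{A_2}=\frac1\alpha(D_A-\beta U_A) \tag{2.3}$$

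gives the two-step accelerated overrelaxation (TMAOR) method. In [19] the matrix $B=I$ is unsplit, whereas in [10, 20] $B$ is split in the same way as $A$. The two versions agree when $B$ is diagonal and $\alpha=1$.

For comparison, we quote the parameter range obtained by Li and Wu.

**Theorem 2.1.** [10] *Suppose that $A$ and $B$ are $H_+$-matrices, $\Omega\ge D_AD_B^{-1}$ and $|C_B|\Omega\le|C_A|$. The TMAOR method, with both matrices split, is globally convergent if*

$$0<\max\{\alpha,2\beta-\alpha\}\,\rho[(D_A+D_B\Omega)^{-1}(D_B\Omega+|C_A|)]<\min\{1,\alpha\}.$$

Results of this kind are proved by bounding the error with a nonnegative matrix. The next proposition shows a limit of that approach and of its spectral norm counterpart.

**Proposition 2.1.** *Suppose that $A+sB$ is singular for some complex $s$ with $\operatorname{Re}s\ge0$. For any splittings and any $\Omega$, put $E_i=P_i^{-1}Q_i$, $G_i=P_i^{-1}(B\Omega-A)$ and $K_i=|E_i|+|G_i|$. Then $\rho(K_2K_1)\ge1$, and $\|E_i\|_2+\|G_i\|_2\ge1$ for $i=1,2$.*

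**Proof.** Let $(A+sB)y=0$ with $y\ne0$. Set $x=(I+s\Omega^{-1})y$ and $\tilde x=(I-s\Omega^{-1})y$. Then $x\neq0$, $|\tilde x|\le|x|$ and $(A+B\Omega)x=(B\Omega-A)\tilde x$. Hence $x=E_ix+G_i\tilde x$ for $i=1,2$. This gives the norm inequalities. It also gives $|x|\le K_2K_1|x|$, so $\rho(K_2K_1)\ge1$. □

For an example, let $\Pi_n$ be the matrix of a cyclic permutation of length $n$, and take

$$A=I+2\Pi_n,\qquad B=I,\qquad n\ge5\text{ odd}. \tag{2.4}$$

The proper principal minors of $A$ equal $1$ and $\det A=1+2^n$, so $A$ is a P-matrix. It has an eigenvalue with real part $1-2\cos(\pi/n)<0$. Thus both tests fail for every splitting and every $\Omega$. Our main theorem covers such problems.

**Theorem 2.2.** *Let $B$ be unsplit, and let $(A,B)$ and $(\bar M,B)$ have the column W-property. Put*

$$\nu=\max\{\|B^{-1}A\|,\|B^{-1}M_{A_1}\|,\|B^{-1}M_{A_2}\|\},\qquad \kappa=\frac{\nu}{\min\{c(B^{-1}A),c(B^{-1}\bar M)\}},$$

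*and $\tau=(4\kappa)^{4n+8}$. Suppose that the diagonal entries of $\Omega$, arranged in increasing order, satisfy*

$$\omega_{(1)}\ge2\tau\nu,\qquad \omega_{(i+1)}\ge\tau\omega_{(i)}\quad(1\le i<n). \tag{2.5}$$

*Then $P_1$ and $P_2$ are nonsingular and the TMMS method is globally convergent. With $\Gamma=\tau\omega_{(n)}/\nu$, we have for all $q$ and all $x^{(0)}$*

$$\|x^{(k)}-x^*\|\le\Gamma\,2^{-k/\Gamma}\,\|x^{(0)}-x^*\|,\qquad k=0,\tfrac12,1,\dots. \tag{2.6}$$

The proof needs two lemmas. In both, $0<c\le1$ and $\Lambda=(4/c)^{n+1}$.

The first lemma concerns inexact iterations on a box. Fix $f\in\mathcal P(c)$ with domain $Y$, and intervals $[a_i,b_i]$, where $a_i=b_i$ and $b_i=+\infty$ are allowed. For $\sigma\ge0$, call $v\in Y$ *$\sigma$-balanced at $i$* if $a_i-\sigma\le v_i\le b_i+\sigma$ and

$$v_i>a_i+\sigma\ \Rightarrow\ f_i(v)\le\sigma,\qquad v_i<b_i-\sigma\ \Rightarrow\ f_i(v)\ge-\sigma.$$

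This property persists when $\sigma$ increases. A point that is $0$-balanced at every index solves the variational inequality for $f$ on the box.

**Lemma 2.1.** *Let $0<\eta\le1$ and $0<\delta\le\eta^2/64$. Let $0<h_1\le2\delta$ and $0<h_{i+1}\le\delta h_i$, and let $T\ge6/(\eta h_n)$ be an integer. Suppose that $v^0,\dots,v^T\in Y$ are at mutual distance at most $2$, and that $a_i-\eta\le v_i^k\le b_i+\eta$ for all $i,k$. Suppose also that, for all $i$ and all $k<T$,*

*(a) $|v_i^{k+1}-v_i^k|\le21h_i$;*

*(b) $v_i^{k+1}-v_i^k\le-h_i(f_i(v^k)-\eta)$ whenever $v_i^k>a_i+\eta$;*

*(c) $v_i^{k+1}-v_i^k\ge-h_i(f_i(v^k)+\eta)$ whenever $v_i^k<b_i-\eta$.*

*If $v^*\in Y$ is $0$-balanced at every index, then $\|v^T-v^*\|\le\Lambda\eta/2$.*

**Proof.** We first record a comparison property.

(∗) If $v,v'\in Y$ and $\|v'-v\|>2\sigma/c$, then there is an index $i$ for which $v_i'-v_i$ and $f_i(v')-f_i(v)$ have the same sign and both exceed $2\sigma$ in modulus. The points $v,v'$ are not both $\sigma$-balanced at this index.

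Indeed, for some $i$ the product of the two differences is at least $c\|v'-v\|^2$. Each has modulus at most $\|v'-v\|$, so each has modulus at least $c\|v'-v\|>2\sigma$. By symmetry, assume that both are positive. If both points were $\sigma$-balanced at $i$, then $v_i'>a_i+\sigma$ and $v_i<b_i-\sigma$. This would give $f_i(v')-f_i(v)\le2\sigma$, a contradiction.

Now put $\sigma_m=(4/c)^m\eta$ and $T_m=\lfloor3/(\eta h_m)\rfloor$. The assumptions give

$$T_mh_m\eta>2,\qquad 21h_m\le\eta,\qquad 21h_iT_m\le63\delta/\eta\le\eta\quad(i>m), \tag{2.7}$$

and $T_1+\dots+T_n\le T$. We prove by induction on $m$ that $v^k$ is $\sigma_m$-balanced at $1,\dots,m$ whenever $T_1+\dots+T_m\le k\le T$. For $m=0$ there is nothing to prove.

Assume the claim for $m-1$, and write $\sigma=\sigma_{m-1}\ge\eta$. Suppose that it fails for $m$ at time $k$. The failure must occur at the index $m$. The two possible failures are symmetric, so assume that

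$$v_m^k>a_m+4\sigma/c,\qquad f_m(v^k)>4\sigma/c.$$

Let $k-T_m\le j<k$, and suppose that $v_m^{j+1}\ge v_m^k$, as is the case for $j=k-1$. By (a) and (2.7), $v_m^j\ge v_m^k-\eta$. We claim that

$$f_m(v^j)\ge f_m(v^k)-2\sigma/c. \tag{2.8}$$

If $\|v^j-v^k\|\le2\sigma/c$, this follows from the Lipschitz bound. Otherwise take the index $i$ given by (∗). The induction hypothesis excludes $i<m$. For $i>m$, (a) and (2.7) give $|v_i^j-v_i^k|\le\eta$, which excludes these indices too. Hence $i=m$. Since $v_m^j-v_m^k\ge-\eta$, the common sign in (∗) is positive, and (2.8) follows.

Thus $f_m(v^j)>2\eta$ and $v_m^j>a_m+\eta$. By (b),

$$v_m^j\ge v_m^{j+1}+h_m\eta.$$

In particular $v_m^j\ge v_m^k$, so the argument can be repeated down to $j=k-T_m$. We obtain $v_m^{k-T_m}-v_m^k\ge T_mh_m\eta>2$, a contradiction. This completes the induction.

Both $v^T$ and $v^*$ are therefore $\sigma_n$-balanced at every index. By (∗), their distance is at most $2\sigma_n/c=\Lambda\eta/2$. □

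The second lemma treats the reflection. We fix

$$\eta=\frac1{2\Lambda^2},\qquad \delta=\Big(\frac c4\Big)^{4n+8}\le\frac{\eta^2}{64}. \tag{2.9}$$

**Lemma 2.2.** *Let $\mathcal E=\operatorname{diag}(\varepsilon_i)$ with $0<\varepsilon_1\le\delta$ and $0<\varepsilon_{i+1}\le\delta\varepsilon_i$, and put $T=\lceil6/(\eta\varepsilon_n)\rceil$. Let $f\in\mathcal P(c)$ on $\mathbb R^n_+$, and let $x^*=|x^*|-\mathcal Ef(x^*_+)$. Let the matrices $W_k$ satisfy $\|W_k\|\le1/2$ and $W_k+W_{k+1}=G$, where the map $v\mapsto Gv$ belongs to $\mathcal P(c)$ on $\mathbb R^n$. Suppose that*

$$x^{k+1}=|x^k|-\mathcal E\big[W_k(x^{k+1}-x^k)+f(x^k_+)+\xi^k\big],\qquad 0\le k<4T. \tag{2.10}$$

*If $\|x^k-x^*\|\le R$ for $0\le k\le4T$ and $\|\xi^k\|\le\delta R$ for $0\le k<4T$, then $\|x^{4T}-x^*\|\le R/2$.*

**Proof.** The case $R=0$ is trivial. Dividing all vectors by $R$ and replacing $f$ by $f(R\,\cdot)/R$, we may assume that $R=1$. Let $g^k$ be the bracket in (2.10), and put

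$$e^k=x^k-x^*,\quad d^k=x^{k+1}-x^k,\quad u^k=x^k_+,\quad w=f(x^*_+),\quad p^k=g^k-w.$$

Then $\mathcal Ew=2x^*_-\ge0$, and $\|p^k\|\le1+1+\delta\le3$. Partition the indices into

$$\mathcal I=\{i:w_i\ge4\},\qquad \mathcal J=\{j:w_j<4\}.$$

*Step 1. Componentwise bounds.* For $j\in\mathcal J$ we have $|g_j^k|\le7$. Since $d^k=2x^k_--\mathcal Eg^k$, it follows that

$$x_j^k\ge-7\varepsilon_j,\qquad |d_j^k|\le21\varepsilon_j\qquad(j\in\mathcal J,\ k\ge1). \tag{2.11}$$

For $i\in\mathcal I$ we have $g_i^k\ge1$ and $x_i^*=-b_i$, where $b_i=\varepsilon_iw_i/2>0$. If $x_i^k\ge0$, then $x_i^{k+1}\le x_i^k-\varepsilon_i$. If $x_i^k<0$ and $k\ge1$, then

$$x_i^{k+1}=-x_i^k-\varepsilon_ig_i^k=-|x_i^{k-1}|+\varepsilon_i(p_i^{k-1}-p_i^k)\le6\varepsilon_i.$$

Since $x_i^1\le1$ and $T\ge1+1/\varepsilon_i$, we conclude that

$$0\le u_i^k\le6\varepsilon_i\qquad(i\in\mathcal I,\ k\ge T). \tag{2.12}$$

*Step 2. The oscillating components.* Define $y^k$ by $y_i^k=e_i^k$ on $\mathcal I$ and $y_j^k=0$ on $\mathcal J$. From $|x^k|=2u^k-x^k$ we obtain

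$$y_i^{k+1}=-y_i^k+2u_i^k-\varepsilon_ip_i^k\qquad(i\in\mathcal I). \tag{2.13}$$

For $T\le k<4T$, relations (2.11)–(2.13) give

$$\|y^{k+1}+y^k\|\le15\delta,\qquad \|d^k+2y^k\|\le21\delta,\qquad \|u^{k+1}-u^k\|\le21\delta. \tag{2.14}$$

Let $T\le k\le4T-2$. By (2.14), $\|d^{k+1}-2y^k\|\le51\delta$. Moreover,

$$p^{k+1}-p^k-2Gy^k=W_{k+1}(d^{k+1}-2y^k)-W_k(d^k+2y^k)+f(u^{k+1})-f(u^k)+\xi^{k+1}-\xi^k.$$

The right-hand side has norm at most $59\delta\le\eta$. Applying (2.13) twice, we find for $i\in\mathcal I$

$$\begin{aligned}y_i^{k+2}-y_i^k&=2u_i^{k+1}-2u_i^k-\varepsilon_i(p_i^{k+1}-p_i^k)\\&=2u_i^{k+1}-2u_i^k-2\varepsilon_i\big[(Gy^k)_i+\theta_i^k\big],\qquad|\theta_i^k|\le\eta.\end{aligned} \tag{2.15}$$

We apply Lemma 2.1 to every second term of $(y^k)$, with the map $G$ and the steps $h_i=2\varepsilon_i$. The intervals are $[-b_i,b_i]$ on $\mathcal I$ and $\{0\}$ on $\mathcal J$, and $v^*=0$. The terms are at mutual distance at most $2$, and the hypotheses are trivial on $\mathcal J$. For $i\in\mathcal I$, we check them using $y_i^k=x_i^k+b_i$.

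- By (2.12), $y_i^k\le b_i+6\delta$. Also $x_i^k\ge-\varepsilon_ig_i^{k-1}\ge-2b_i-3\delta$, so $y_i^k\ge-b_i-3\delta$.
- The first line of (2.15) gives $|y_i^{k+2}-y_i^k|\le18\varepsilon_i$, which implies (a).
- If $y_i^k>-b_i+\eta$, then $x_i^{k+1}\le-y_i^k+15\delta-b_i<0$. Hence $u_i^{k+1}=0$, and (2.15) gives (b).
- If $y_i^k<b_i-\eta$, then $u_i^k=0$, and (2.15) gives (c).

For $3T\le k\le4T$, the lemma therefore applies to $y^{k-2T},y^{k-2T+2},\dots,y^k$. Together with (2.14), it yields

$$\|y^k\|\le\Lambda\eta/2\quad(3T\le k\le4T),\qquad \|d^k\|\le\Lambda\eta+21\delta\quad(3T\le k<4T). \tag{2.16}$$

*Step 3. The remaining components.* Define $v^k\in\mathbb R^n_+$ by $v_j^k=u_j^k$ on $\mathcal J$ and $v_i^k=0$ on $\mathcal I$. Put $\eta'=\Lambda\eta$, so that $\eta\le\eta'\le1$. By (2.12) and (2.16), for $3T\le k<4T$,

$$\|g^k-f(v^k)\|\le\tfrac12(\Lambda\eta+21\delta)+6\delta+\delta\le\eta'.$$

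We apply Lemma 2.1 to $v^{3T},\dots,v^{4T}$, with the map $f$, the steps $h_i=\varepsilon_i$, and $\eta'$ in place of $\eta$. The intervals are $[0,\infty)$ on $\mathcal J$ and $\{0\}$ on $\mathcal I$. The terms lie in this box at mutual distance at most $2$, and $x^*_+$ is $0$-balanced at every index.

The hypotheses are trivial on $\mathcal I$. For $j\in\mathcal J$, (a) follows from (2.11). Condition (c) follows from

$$u_j^{k+1}\ge x_j^{k+1}\ge u_j^k-\varepsilon_jg_j^k.$$

If $u_j^k>\eta'$, then $x_j^k>0$ and $x_j^{k+1}\ge\eta'-7\delta>0$. Both inequalities in the last display are then equalities, which gives (b). Hence

$$\|v^{4T}-x^*_+\|\le\Lambda^2\eta/2=1/4.$$

For $j\in\mathcal J$, the negative parts of $x_j^{4T}$ and $x_j^*$ lie in $[0,7\delta]$. Thus $|e_j^{4T}|\le1/4+7\delta\le1/2$. For $i\in\mathcal I$, (2.16) gives $|e_i^{4T}|\le1/2$. □

**Proof of Theorem 2.2.** By Lemmas 1.1 and 1.2, $B$ is nonsingular, $1\le\kappa<\infty$, and $F$ has a unique zero $x^*$. Since $\|\Omega^{-1}B^{-1}M_{A_i}\|<1$, the matrices $P_i$ are nonsingular.

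Put $c=1/\kappa$, so that $\delta=1/\tau$ in (2.9). Number the half-steps consecutively by $x^k=x^{(k/2)}$, and define

$$\mathcal E=2\nu\Omega^{-1},\qquad f(u)=\frac{B^{-1}(2Au+\gamma q)}{2\nu},\qquad W_k=\frac1{2\nu}\begin{cases}B^{-1}M_{A_1},&k\text{ even},\\B^{-1}M_{A_2},&k\text{ odd}.\end{cases}$$

Multiplication by $\Omega^{-1}B^{-1}$ turns (2.2) into the recursion (2.10) for all $k\ge0$, with $\xi^k=0$. Both $f$ and $G=B^{-1}\bar M/\nu$ belong to $\mathcal P(c)$. After renumbering the coordinates in (2.10), condition (2.5) is the hypothesis on $\mathcal E$ in Lemma 2.2. Also $\Gamma=2\tau/\varepsilon_n$.

Let $e^k=x^k-x^*$. For $k\ge0$, (2.10) gives $(1-\delta/2)\|e^{k+1}\|\le(1+3\delta/2)\|e^k\|$, so that

$$\|e^{k+1}\|\le2\|e^k\|. \tag{2.17}$$

We first prove boundedness. Extend the sequence by $x^k=x^*$ for $k<0$. The recursion then holds for all integers $k$, with $\xi^k=0$ except for

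$$\xi^{-1}=-(\mathcal E^{-1}+W_{-1})e^0.$$

Put $R=\Gamma\|e^0\|$. Then $\|\xi^{-1}\|\le2\|e^0\|/\varepsilon_n=\delta R$. Suppose that $\|e^j\|\le R$ for all $j\le k$, as is true for $k=0$. Lemma 2.2, applied to $x^{k-4T},\dots,x^k$, gives $\|e^k\|\le R/2$. By (2.17), $\|e^{k+1}\|\le R$. It follows by induction that $\|e^k\|\le R/2$ for all $k\ge0$.

For $k\ge0$ there is no perturbation, so Lemma 2.2 can be applied again with $R/2$, $R/4$, and so on. This gives

$$\|e^k\|\le2^{-1-\lfloor k/(4T)\rfloor}R\le2^{-k/(4T)}R.$$

Finally, $2T\le24\Lambda^2/\varepsilon_n+2\le\Gamma$, and (2.6) follows. □

The proof did not use the linearity of $f$. We therefore obtain a theorem for nonlinear complementarity problems, for which two-step methods were introduced in [18].

**Theorem 2.3.** *Let $\varphi$ be a uniform P-function on $\mathbb R^n_+$ with modulus $c_0$ and Lipschitz constant $\ell$ in the maximum norm. Let $\bar M=(M_1+M_2)/2$ be a P-matrix. Put*

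$$\nu=\max\{\ell,\|M_1\|,\|M_2\|\},\qquad \kappa=\nu/\min\{c_0,c(\bar M)\},$$

*and let $\tau$, $\Omega$ and $\Gamma$ be as in Theorem 2.2. Then the iteration that alternates the half-steps*

$$x\mapsto(M_i+\Omega)^{-1}\big[M_ix+\Omega|x|-\varphi(|x|+x)\big],\qquad i=1,2,$$

*satisfies (2.6). Here $x^*=(z^*-\Omega^{-1}\varphi(z^*))/2$, and $z^*$ is the solution given by Lemma 1.3.*

**Proof.** Take $\mathcal E=2\nu\Omega^{-1}$ and $f(u)=\varphi(2u)/(2\nu)$, and let $W_k$ be alternately $M_1/(2\nu)$ and $M_2/(2\nu)$. Then $f$ and $G=\bar M/\nu$ belong to $\mathcal P(1/\kappa)$. The iteration is (2.10) with $\xi^k=0$, and $x^*=|x^*|-\mathcal Ef(x^*_+)$. The proof of Theorem 2.2 now applies unchanged. □

We turn to necessity. Call $x$ a *false fixed point* of (2.2) if $F(x)\ne0$ and $x^{(0)}=x$ gives $x^{(1)}=x$. The sequence of full iterates is then constant, although it does not solve (1.1). The next theorem allows arbitrary splittings of both matrices. It is a piecewise linear counterpart of the role of $M_1+M_2-A$ in alternating iterations for linear systems [2].

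**Theorem 2.4.** *Let $P_1$ and $P_2$ be nonsingular, and put $\bar P=(P_1+P_2)/2$. The TMMS method has no false fixed point for any $q$ if and only if $(\bar P-A,\ \bar P-B\Omega)$ has the column W-property.*

**Proof.** For a diagonal matrix $S$ with $0\le S\le I$, let

$$Z(S)=\bar P-AS-B\Omega(I-S).$$

Its determinant is affine in each diagonal entry $s_j$. At the vertices of the cube, $Z(S)$ runs through the column representatives of the stated pair. The column W-property is therefore equivalent to the nonsingularity of every $Z(S)$.

For any $x,x'$ and $d=x'-x$, there is such an $S$ with $x'_+-x_+=Sd$. For this $S$,

$$F(x')-F(x)=(P_1+P_2)d-2Z(S)d. \tag{2.18}$$

Let $x$ be a false fixed point, and let $x'$ be the result of the first half-step. Then $F(x)=-P_1d$ and $F(x')=P_2d$, with $d\neq0$. By (2.18), $Z(S)$ is singular.

Conversely, let $Z(S)d=0$ with $d\ne0$. Define

$$(x_j,x_j')=\begin{cases}(-(1-s_j)d_j,\ s_jd_j),&d_j\ge0,\\(-s_jd_j,\ (1-s_j)d_j),&d_j<0.\end{cases}$$

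Then $x'-x=d$ and $x'_+-x_+=Sd$. Choose $q$ so that $F(x)=-P_1d$. By (2.18), $F(x')=P_2d$. The two half-steps thus take $x$ to $x'$ and back to $x$, while $F(x)\ne0$. □

Theorems 2.2 and 2.4 together give the criterion.

**Theorem 2.5.** *Let $B$ be unsplit, and suppose that no column representative of $(\bar M,B)$ is singular. The following are equivalent.*

*(1) Both $(A,B)$ and $(\bar M,B)$ have the column W-property.*

*(2) There is $t>1$ such that the TMMS method is globally convergent whenever $\omega_{(1)}\ge t$ and $\omega_{(i+1)}\ge t\omega_{(i)}$ for all $i<n$.*

*(3) For every $t>0$, the TMMS method is globally convergent for some diagonal $\Omega\ge tI$.*

**Proof.** Theorem 2.2 gives (1) ⇒ (2), and (2) ⇒ (3) is clear.

Assume (3). By Lemma 1.1, $(A,B)$ has the column W-property. Since $B$ is unsplit,

$$B^{-1}Z(S)=B^{-1}\bar M+(\Omega-B^{-1}A)S.$$

For an index set $\mathcal I$, let $s_i=0$ on $\mathcal I$ and $s_i=1$ elsewhere. As $\min_i\omega_i\to\infty$,

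$$\frac{\det(B^{-1}Z(S))}{\prod_{i\notin\mathcal I}\omega_i}\longrightarrow\det\big((B^{-1}\bar M)_{\mathcal I\mathcal I}\big),$$

where the limit is $1$ for $\mathcal I=\emptyset$. For each convergent choice of $\Omega$, Theorem 2.4 shows that the left-hand sides all have the same sign. Hence the principal minors of $B^{-1}\bar M$ are nonnegative. They are nonzero by assumption, so (1) follows from Lemma 1.1. □

We can now determine the exact range of the acceleration parameter.

**Theorem 2.6.** *Consider the TMAOR method (2.3) with $B$ unsplit and $\alpha>0$.*

*(1) Suppose that every column representative of $(A,B)$ is a P-matrix; for $B=I$, this just means that $A$ is a P-matrix. If $0\le\beta\le2$, then the method is globally convergent for every $\Omega$ satisfying (2.5).*

*(2) If $\beta<0$ or $\beta>2$, there is a $3\times3$ P-matrix $A$ such that, for $B=I$ and every positive diagonal $\Omega$, the method has a false fixed point for some $q$.*

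**Proof.** From (2.3),

$$\alpha\bar M=\Big(1-\frac\beta2\Big)D_A+\frac\beta2A.$$

In case (1), the $j$th column of $\bar M$ is a nonnegative combination, with coefficients not both zero, of the $j$th columns of $I$ and $A$. Expand the determinant of a column representative of $(\bar M,B)$ by multilinearity. The result is a nonnegative combination, with some positive coefficient, of principal minors of column representatives of $(A,B)$, the empty minor being $1$. It is therefore positive, and Theorem 2.2 applies.

In case (2), take $A=I-(2/\beta)\Pi_3$. Its proper principal minors equal $1$ and $\det A=1-8/\beta^3>0$. The matrices $P_1,P_2$ are triangular with positive diagonal. However,

$$\bar P-\Omega=\bar M=\alpha^{-1}(I-\Pi_3)$$

is singular for every $\Omega$. The assertion follows from Theorem 2.4. □

**Corollary 2.1.** *Let $B$ be unsplit.*

*(1) The modulus method is globally convergent for some $\Omega$ if and only if $(A,B)$ has the column W-property.*

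*(2) For $B=I$ and a P-matrix $A$, the one-step AOR method is globally convergent for every $\alpha>0$, every real $\beta$ and every $\Omega$ satisfying (2.5).*

*(3) For $B=I$, the two-step SOR method ($\beta=\alpha>0$) admits a globally convergent choice of $\Omega$ for every P-matrix if and only if $\alpha\le2$. The two-step Gauss–Seidel and Jacobi methods admit one for every P-matrix.*

**Proof.** Part (1) follows from Lemma 1.1 and Theorem 2.2 with $\bar M=A$. In (2), $\bar M$ is triangular with positive diagonal, so it is a P-matrix. Part (3) is a special case of Theorem 2.6. □

**Remark 2.1.** For $B=I$, Theorem 2.3 of [10] uses two $H$-splittings of an $H_+$-matrix with a common diagonal scaling. This makes $\bar M$ an $H_+$-matrix, and hence a P-matrix. Some link between the two splittings is indispensable. For example, let

$$A=B=I,\qquad M_{A_1}=M_{A_2}^T=\begin{pmatrix}1&0\\2&1\end{pmatrix},$$

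with $B$ unsplit. Both splittings are $H$-splittings, and by Theorem 2.2 each converges on its own for graded $\Omega$. Their mean is singular, so by Theorem 2.4 their alternation is not globally convergent for any $\Omega$.

Our convergence theorems do not contain those of [10, 20], which treat fewer matrices but allow $B$ to be split and $\Omega$ to be of moderate size.

**Remark 2.2.** Condition (2.5) is a worst-case guarantee. We do not claim that it is optimal or practical. An exponential spread of $\Omega$ is nevertheless unavoidable for the modulus method, even for the sparse matrix (2.4).

Suppose that this method satisfies an estimate of the form (2.6) for that matrix, and choose $q$ so that $x^*>0$. Near $x^*$ the iteration is affine, so $\rho((\Omega+A)^{-1}(\Omega-A))<1$. Hence all zeros of

$$\det(A+s\Omega)=\prod_{i=1}^n(1+s\omega_i)+2^n=(1+2^n)+\pi_1s+\pi_2s^2+\pi_3s^3+\cdots$$

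lie in the open left half-plane. Here $\pi_j$ is the $j$th elementary symmetric function of the $\omega_i$. The Routh–Hurwitz criterion, applied to the reversed polynomial, gives $\pi_1\pi_2>(1+2^n)\pi_3$. Since $\pi_1\le n\omega_{(n)}$ and $3\pi_3\ge(n-2)\omega_{(1)}\pi_2$, we obtain

$$\frac{\omega_{(n)}}{\omega_{(1)}}>\frac{(n-2)(1+2^n)}{3n}>\frac{2^n}{5}.$$
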